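# On Computing Conditional Shapley Values for Naive Bayes and Bounded-Treewidth Models: A Complexity Investigation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Conditional Shapley values (SHAP scores) are widely regarded as intractable once the observations depend on one another through a class variable or a hidden state. We show that, when the probabilities are given as fractions written in binary, these values can be computed deterministically to within $2^{-b}$ in time polynomial in $b$ and the input length. For naive Bayes models and mixtures of a fixed number of product distributions, this holds for exactly those predictors whose mean is tractable under independence. For bounded-treewidth Bayesian networks, with or without hidden variables, it holds for linear models, decision trees and additive tree ensembles. We also prove two limits. The exact value can have exponentially many digits, even with two classes. Under the exponential time hypothesis, the exponent of the running time must grow linearly with the number of hidden states, as ours does.

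## I. Introduction

Systems that make decisions from many measurements are often required to report which measurements mattered. The Shapley value is a standard way to do this [2]. The measurements are seldom independent, since sensors typically observe a common phenomenon. Most efficient algorithms for the Shapley value nevertheless assume independence or alter the definition to avoid conditioning.

Suppose $N$ sensors, or features, give a random vector $X=(X_1,\ldots,X_N)$ with finite alphabets and probability mass function (pmf) $f$. We observe $x$ and wish to explain a prediction $F(x)$. The conditional Shapley value of sensor $i$ is

$$
\phi_i=\sum_{S\subseteq\mathcal N\setminus\{i\}} w_{|S|}\,\bigl(v(S\cup\{i\})-v(S)\bigr),\tag{1}
$$

where:

- $\mathcal N=\{1,\ldots,N\}$ and $w_s=s!\,(N-s-1)!/N!$;
- $x_S$ is the part of $x$ indexed by $S$, and $f_S$ is the corresponding marginal pmf;
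- $v(S)=E[F(X)\mid X_S=x_S]$, with $v(S)=0$ if $f_S(x_S)=0$, as in [3].

We say that an algorithm *computes $b$ bits* of $\phi_i$ if its error is at most $2^{-b}$. Direct use of (1) requires $2^N$ evaluations of $v$. The standard guarantee for sampling requires on the order of $4^b$ evaluations [11]. We ask whether both exponentials can be avoided for the usual models of dependent observations.

The obstacle is the denominator $f_S(x_S)$ of $v(S)$, which can take exponentially many values. Our starting point comes from Blum, Fang and Freytag [1]. In a study of anomaly localization, they used the set function $\ln(1/f_S(x_S))$ and observed that independence makes it additive, so that its Shapley value reduces to one term.

Their function is, up to sign, the logarithm of our denominator. If the sensors are independent given a class with $k$ values, their additivity holds within each class. After rounding, a subset is then described by $k$ small integers, which determine its denominator within a factor of two. We show that this crude estimate can be corrected to any precision at polynomial cost.

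For input length $L$, the resulting time is $(L+b)^{O(k)}$. Theorem III.2 proves this for mixtures, as a reduction to means of $F$ under product pmfs. Theorem III.4 treats hidden states arranged on a tree. Theorems III.6 and III.7 show that exact output and a substantially smaller exponent are both out of reach.

## II. Literature Review

### A. Tractable Cases

The Shapley value originates in [4]. Van den Broeck, Lykov, Schleich and Suciu [3, Theorem 1] proved that, for independent features, computing (1) is polynomial-time equivalent to computing means of $F$ under product pmfs. Arenas et al. [5] gave algorithms for deterministic decomposable circuits under product pmfs.

Marzouk and de la Higuera [6] went beyond independence with an exact algorithm for fully observed Markov chains. They identify division by the marginal probability as the main difficulty. Hidden Markov models are handled in [7] for the interventional and baseline variants, which involve no such division.

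### B. Hardness Results

The theorem [3, Theorem 8] states that comparing $\phi_i$ with a threshold is NP-hard under naive Bayes models, even when $F$ returns the class variable. Later work treats this as a barrier. For example, [8] proves an analogue of our Corollary III.3 for *asymmetric* Shapley values and contrasts it with the intractability of the ordinary ones.

The reduction in [3] is from number partitioning, with the integers serving as log-likelihood ratios. Such probabilities are short only when specified by their logarithms. Our results show that this matters. With probabilities written as fractions, the comparison takes polynomial time whenever $\phi_i$ and the threshold differ by at least $2^{-\mathrm{poly}(L)}$. The #P-hardness results for empirical distributions [3] and hidden Markov models [7] allow the number of states to grow with the input.

### C. Other Value Functions

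The log-likelihood function of [1] is studied there as a test statistic, and [12] continues the statistical analysis of Shapley localization tests. Shapley effects [13] use explained variance instead. Corollary III.5 gives algorithms for the log-likelihood and explained-variance functions under dependence.

### D. Related Techniques

Rounding probabilities geometrically inside a dynamic program is standard [14], [15]. Alone, it gives time polynomial in $2^b$. Correcting a coarse cell by a series in its moments is the principle of the fast multipole method [16]. Our identity (4) is a version of [3, Claim 2] with one parameter per sensor. Fast algorithms for sums of product games appear in [10].

Lyu and Peng [9] study weighted nearest-neighbor regression, where the denominator is a sum of one weight per player. They group subsets by denominator, give a high-precision algorithm, and show that exact values can be exponentially long. Theorem III.6 is the analogue of that last result.

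To our knowledge, no earlier algorithm is polynomial in both $L$ and $b$ for (1) under naive Bayes or hidden-state models, even with two classes and a predictor that returns one coordinate.

## III. Analytical Results

We use the following assumptions throughout.

1. All model parameters are rational, with numerators and denominators written in binary. Zeros are allowed. The input length is $L$, and time means bit operations.
2. $N\ge2$ and $|F|\le1$. Any other known bound $F_{\max}>1$ is handled by scaling and adding $\lceil\log_2F_{\max}\rceil$ to $b$.

Fix $i$ and put $J=b+1$ and $\theta=1+1/(4N)$, so that $\theta^{2N}<2\le\theta^{4N}$. For a multi-index $\alpha$, write $|\alpha|=\sum_c\alpha_c$ and $y^\alpha=\prod_c y_c^{\alpha_c}$, with $0^0=1$.

Rewrite (1) as $\phi_i=\sum_{S\subseteq\mathcal N}\omega(S)v(S)$, where $\omega(S)=w_{|S|-1}$ if $i\in S$ and $\omega(S)=-w_{|S|}$ otherwise. The weights in (1) sum to one, so $\sum_S|\omega(S)|=2$.

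**Lemma III.1.** *Let $D(S)\ge0$, with $v(S)=U(S)/D(S)$ when $D(S)>0$ and $v(S)=0$ otherwise. Suppose each $S$ has a label $\lambda(S)$ that determines $\omega(S)$ and a number $\tilde D(S)$ satisfying*

$$D(S)\le\tilde D(S)\le2D(S).$$

*Write $\omega_\lambda,\tilde D_\lambda$ for these values, and let $T(\lambda,j)=\sum_{S:\lambda(S)=\lambda}U(S)D(S)^j$. Then*

$$
\hat\phi_i=\sum_{\lambda:\tilde D_\lambda>0}\omega_\lambda\sum_{j=0}^{J-1}(-1)^j\binom{J}{j+1}\frac{T(\lambda,j)}{\tilde D_\lambda^{\,j+1}}\tag{2}
$$

*satisfies $|\hat\phi_i-\phi_i|\le2^{-b}$.*

*Proof.* We have $\tilde D(S)=0$ exactly when $D(S)=0$, and such sets contribute to neither $\phi_i$ nor $\hat\phi_i$. For every other set, $\delta(S)=1-D(S)/\tilde D(S)$ lies in $[0,1/2]$. The binomial theorem gives

$$
\sum_{j=0}^{J-1}(-1)^j\binom{J}{j+1}\frac{D(S)^j}{\tilde D(S)^{j+1}}=\frac{1-\delta(S)^J}{D(S)}.\tag{3}
$$

Hence $\phi_i-\hat\phi_i=\sum_{S:D(S)>0}\omega(S)v(S)\delta(S)^J$, whose magnitude is at most $2\cdot2^{-J}$. ∎

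A label carried by no set has $T(\lambda,j)=0$. Such labels may therefore be included in (2) with any coefficients.

We first consider sensors that are independent given a class:

$$f(x)=\sum_{c=1}^k\pi_c\prod_{\ell=1}^N f_{c\ell}(x_\ell).$$

We call this a *$k$-mixture*. The class may be hidden, or it may be revealed by one of the sensors. In particular, the naive Bayes networks of [3] are 2-mixtures.

**Theorem III.2.** *Given a $k$-mixture, $x$, $i$ and $b$, a deterministic algorithm running in time $(L+b)^{O(k)}$ outputs rational numbers $\gamma_m$ and rational product pmfs $Q_m$ such that*

$$\Bigl|\phi_i-\sum_m\gamma_m E_{Q_m}[F]\Bigr|\le2^{-b}$$

*simultaneously for every $F$ with $|F|\le1$.*

*Proof.* Let $p_{c\ell}=f_{c\ell}(x_\ell)$ and $P_c(S)=\prod_{\ell\in S}p_{c\ell}$. Let $E_c(S)$ be the mean of $F$ when the coordinates in $S$ are fixed at $x_S$ and the others are drawn independently from the $f_{c\ell}$. In Lemma III.1 take

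$$D(S)=\sum_c\pi_cP_c(S),\qquad U(S)=\sum_c\pi_cP_c(S)E_c(S).$$

*Labels.* If $p_{c\ell}>0$, put $a_{c\ell}=\lfloor\log_\theta(1/p_{c\ell})\rfloor$. Since $p_{c\ell}\ge2^{-L}$, we have $0\le a_{c\ell}\le4NL$, and this integer can be found by exact comparisons. If $p_{c\ell}=0$, put $a_{c\ell}=H$, where $H=4N^2L+1$.

Let $a_c(S)=\sum_{\ell\in S}a_{c\ell}$. This is the additive function of [1], rounded within class $c$. We have $P_c(S)=0$ exactly when $a_c(S)\ge H$. Otherwise

$$P_c(S)\le\theta^{-a_c(S)}\le\theta^NP_c(S).$$

Thus $\tilde D(S)=\sum_{c:a_c(S)<H}\pi_c\theta^{-a_c(S)}$ lies between $D(S)$ and $2D(S)$.

Let $\lambda(S)$ be the integer whose digits in base $NH+1$ are

$$\mathbf 1[i\in S],\quad |S|,\quad a_1(S),\ \ldots,\ a_k(S).$$

Each digit is additive in $S$ and is smaller than the base. Therefore $\lambda(S)=\sum_{\ell\in S}\lambda(\{\ell\})$, and $\lambda(S)<\Lambda$, where $\Lambda=(NH+1)^{k+2}=L^{O(k)}$.

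*Sums over a label.* For a class $c$ and a multi-index $\alpha$ with $|\alpha|<J$, define

$$q_\ell=p_{c\ell}\prod_{c'}p_{c'\ell}^{\alpha_{c'}},\qquad G_{c,\alpha}(t)=\sum_{S\subseteq\mathcal N}E_c(S)\,t^{\lambda(S)}\prod_{\ell\in S}q_\ell .$$

Expanding $D(S)^j$ by the multinomial theorem gives

$$T(\lambda,j)=\sum_c\sum_{|\alpha|=j}\binom j\alpha\pi_c\,\pi^\alpha\,[t^\lambda]G_{c,\alpha}(t),$$

where $[t^\lambda]$ extracts a coefficient.

For $t>0$, put $z_\ell=q_\ell t^{\lambda(\{\ell\})}\ge0$. Let $Q$ be the product pmf with marginals

$$Q_\ell(a)=\frac{f_{c\ell}(a)+z_\ell\mathbf 1[a=x_\ell]}{1+z_\ell}.$$

Expand the product of the numerators, letting $S$ record where the second summand is chosen. This yields

$$G_{c,\alpha}(t)=E_Q[F]\prod_{\ell=1}^N(1+z_\ell).\tag{4}$$

The polynomial $G_{c,\alpha}$ has degree less than $\Lambda$. By interpolation at $t=1,\ldots,\Lambda$, each of its coefficients is a rational combination of the means in (4). Substitution in (2) gives the required combination, and its coefficients do not involve $F$.

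At most $kJ^k\Lambda$ product pmfs are used. The Vandermonde inversion and all the other calculations are exact, and they involve $(L+b)^{O(k)}$ operations on numbers of $(L+b)^{O(k)}$ bits. ∎

**Corollary III.3.** *Fix $k$ and a class of predictors that can be evaluated in polynomial time. Then $b$ bits of (1) can be computed in time $\mathrm{poly}(L,b)$ under all $k$-mixtures if and only if $b$ bits of $E_Q[F]$ can be computed in time $\mathrm{poly}(L,b)$ under all product pmfs $Q$.*

*Proof.* In Theorem III.2 we have $\sum_m|\gamma_m|\le2^{\mathrm{poly}(L,b)}$, so polynomially many bits of each mean suffice. Conversely, a product pmf $Q$ is a $k$-mixture. For any $x$ with $Q(x)>0$, the efficiency property of the Shapley value gives $E_Q[F]=F(x)-\sum_i\phi_i$. ∎

Thus every class shown tractable under independence in [3, Corollary 4] remains tractable, to any precision, under naive Bayes. These include linear models, additive tree ensembles, factorization machines and d-DNNF circuits.

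We next allow many hidden variables. The following assumptions apply to Theorem III.4 and Corollary III.5.

3. The sensors are the leaves of a rooted tree in which each internal node $u$ has two children $u',u''$. Every node has a state $z_u$ with at most $k$ values. There are nonnegative tables $A_u$ such that $f$ is proportional to
$$W(x)=\sum_z\ \prod_{\ell\text{ leaf}}A_\ell(z_\ell,x_\ell)\prod_{u\text{ internal}}A_u(z_u,z_{u'},z_{u''}).\tag{5}$$
4. $F$ equals an expression of the form (5) on the same tree, with tables $C_u$ included in the input. These tables may have either sign and any number of states.

**Theorem III.4.** *Under assumptions 1–4, $b$ bits of $\phi_i$ can be computed deterministically in time $(L+b)^{O(k)}$.*

*Proof.* Multiply each $A_u$ by the product of its denominators. This preserves $f$ and increases $L$ only polynomially. We may thus assume that these tables have integer entries.

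*Messages.* Let $\mathcal N_u$ be the set of leaves in the subtree of $u$. For $S\subseteq\mathcal N_u$, define a vector $\mu_u(S)$ indexed by $z_u$. At a leaf $\ell$, its entry $z$ is $A_\ell(z,x_\ell)$ if $\ell\in S$, and $\sum_aA_\ell(z,a)$ otherwise. At an internal node,

$$\mu_u(S)=\mathcal A_u\bigl(\mu_{u'}(S'),\mu_{u''}(S'')\bigr),$$

where $S'=S\cap\mathcal N_{u'}$, $S''=S\cap\mathcal N_{u''}$, and

$$\mathcal A_u(s,t)_z=\sum_{z',z''}A_u(z,z',z'')s_{z'}t_{z''}.$$

The product $WF$ also has the form (5). Its states are pairs of states, and its tables are products of entries of $A_u$ and $C_u$. Let $g_u(S)$ be its messages and $\Gamma_u$ its bilinear maps.

Let $D(S)$ and $U(S)$ be the sums of the entries of $\mu$ and $g$ at the root. These are the sums of $W$ and of $WF$ over all vectors agreeing with $x$ on $S$. Hence $v=U/D$ whenever $D>0$.

*Labels.* Define $\tilde\mu_u(S)$ by the same recursion as $\mu_u(S)$, but at each node round every positive entry up to an integer power of $\theta$. The tables are nonnegative, so induction gives the entrywise bounds

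$$\mu_u(S)\le\tilde\mu_u(S)\le\theta^{n_u}\mu_u(S)\le2\mu_u(S),\tag{6}$$

where $n_u\le2N-1$ counts the nodes in the subtree of $u$. The sum $\tilde D(S)$ of the rounded root entries therefore satisfies the condition of Lemma III.1.

An entry of $\mu_u(S)$ is an integer bounded by the product of the table sums in its subtree, hence by $2^L$. By (6), an entry of $\tilde\mu_u(S)$ is either zero or $\theta^e$ with $0\le e\le4N(L+1)$. Consequently

$$\lambda_u(S)=\bigl(\mathbf 1[i\in S],\ |S|,\ \tilde\mu_u(S)\bigr)$$

takes $L^{O(k)}$ values. It can be computed from the labels $\lambda',\lambda''$ of the children. Denote the result by $\lambda'\circ\lambda''$.

*Sums over a label.* For $|\alpha|<J$, define the vector

$$M_u(\lambda,\alpha)=\sum_{S\subseteq\mathcal N_u:\ \lambda_u(S)=\lambda}\mu_u(S)^\alpha\,g_u(S).$$

The summands use the exact messages. Rounding only decides which sum a set belongs to.

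At a leaf there are two sets, and we compute these sums directly. At an internal node, bilinearity gives an expansion

$$\mathcal A_u(s,t)^\alpha=\sum_{|\beta'|=|\beta''|=|\alpha|}\kappa_{\alpha\beta'\beta''}\,s^{\beta'}t^{\beta''}.$$

The sets $S'$ and $S''$ range independently, so

$$
M_u(\lambda,\alpha)=\sum_{\lambda'\circ\lambda''=\lambda}\ \sum_{\beta',\beta''}\kappa_{\alpha\beta'\beta''}\,\Gamma_u\bigl(M_{u'}(\lambda',\beta'),M_{u''}(\lambda'',\beta'')\bigr).\tag{7}
$$

The degree needed from each child equals $|\alpha|$, so (7) uses only sums already defined. At the root, $T(\lambda,j)$ is the sum of the entries of $\sum_{|\alpha|=j}\binom j\alpha M_{\mathrm{root}}(\lambda,\alpha)$. Lemma III.1 now gives the required accuracy.

There are at most $J^k$ multi-indices. Each expansion has at most $J^{2k}$ terms and is found by repeated multiplication. The vectors $g_u$ have dimension polynomial in $L$. Over the product of all denominators in the tables $C_u$, the entries of $M_u$ have polynomially many bits. The total time is therefore $(L+b)^{O(k)}$. ∎

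Assumption 3 covers hidden Markov models with $k$ states, using a path with one leaf attached at each step. It also covers Bayesian and Markov networks with alphabets of size at most $d$ and fixed (moral) treewidth $\tau$, with any variables hidden and $k=d^{\tau+1}$.

To see the latter, compute a tree decomposition [17] and attach a singleton leaf for each observed variable. Duplicate bags until each has at most two children, and fill vacant child positions with dummy sensors having one-letter alphabets. Dummy sensors never change $v$, so they leave the other Shapley values unchanged. Let $z_u$ be an assignment to bag $u$, and give each factor to one bag containing its variables. At an internal node, $A_u$ is the product of its factors and the indicator that it agrees with its children on shared variables. At a leaf, $A_\ell$ is the indicator of $z_\ell=x_\ell$.

On any tree, assumption 4 covers every sum of products $F(x)=\sum_y\prod_\ell C_\ell(y,x_\ell)$: the internal tables force all states to equal $y$. Linear models, decision trees and additive tree ensembles have this form with polynomially many terms. On the path it also covers weighted automata.

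**Corollary III.5.** *The bound of Theorem III.4 also holds for the Shapley values of*

*(a) $v(S)=\ln(1/f_S(x_S))$, when $f(x)>0$;*

*(b) $v(S)=\mathrm{Var}(E[F(X)\mid X_S])$.*

*Proof.* For (a), we have

$$v(S)=\ln\frac{D(\emptyset)}{\tilde D(S)}+\sum_{j\ge1}\frac{\delta(S)^j}{j}.$$

Keep $b+2$ terms of the series and compute the logarithm within $2^{-b-2}$. The error is at most $2^{-b-1}$ for each set, hence at most $2^{-b}$ for $\phi_i$. On each label the approximation is a polynomial in $D(S)$ of degree at most $b+2$. Recursion (7), run to this degree with $g_u$ replaced by the scalar 1, sums it.

For (b), display the dependence on $x_S$. Up to a constant that cancels in (1),

$$v(S)=\sum_{x_S:\,D(S,x_S)>0}\frac{U(S,x_S)^2}{D(\emptyset)\,D(S,x_S)}.$$

Run (7) over pairs $(S,x_S)$ in place of sets. A leaf now has one case for each letter and one for being unobserved. Replace $g_u$ by $g_u\otimes g_u$, which also obeys a bilinear recursion. Formula (3) approximates each term with relative error at most $2^{-J}$. For each $S$ the terms are nonnegative and sum to at most one, so the error in $\phi_i$ is at most $2^{-b}$. ∎

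We turn to the limits of these results. Both constructions below have binary sensors, $N=n+1$, $F(X)=X_N$ and $x=(1,\ldots,1)$, with $f(x)>0$. Then $v(S\cup\{N\})=1$, and

$$1-\phi_N=\sum_{S\subseteq\{1,\ldots,n\}}w_{|S|}\,v(S).\tag{8}$$

**Theorem III.6.** *For every $N\ge2$ there is a two-class naive Bayes model of length $O(N^2\log^2N)$ for which the denominator of $\phi_N$, in lowest terms, has at least $2^{N-2}$ bits.*

*Proof.* Let $p_1,\ldots,p_n$ be the first $n$ primes. Put $r_S=\prod_{\ell\in S}p_\ell$ and $R=p_1\cdots p_n$. Then $R\ge N$ and $\ln R=O(N\log N)$. Let $X_N$ be the class, with odds $q:1$ in favor of $X_N=1$, and set

$$P(X_\ell=1\mid X_N=0)=\frac12,\qquad P(X_\ell=1\mid X_N=1)=\frac1{2p_\ell}.$$

By Bayes' rule, $v(S)=q/(q+r_S)$ in (8).

Let $Y=\lceil\exp(4(1+\ln R)^2)\rceil$, and draw $q$ uniformly from $\{Y+1,\ldots,2Y\}$. Fix $S$. Let $\sigma$ be the largest divisor of $q+r_S$ with no prime factor above $R$. We have $q+r_S\le3Y$, and a prime power $p^e$ divides this number with probability at most $p^{-e}+1/Y$. Therefore

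$$
E[\ln\sigma]\le\sum_{p\le R}\frac{\ln p}{p-1}+\frac{R\ln(3Y)}{Y}
\le(\ln R)(1+\ln R)+1\le\frac{\ln Y}{4}.
$$

Here we used that $R$ and $\ln(3Y)$ are both at most $\sqrt Y$.

If $q+r_S$ has no prime factor above $R$, then $\sigma>Y$. By Markov's inequality this has probability at most $1/4$. Hence, for some $q$, at least $2^{n-1}$ sets $S$ have a prime $P_S>R$ dividing $q+r_S$.

This prime does not divide $q$, since $1\le r_S\le R$. It does not divide $q+r_{S'}$ for $S'\ne S$, since $0<|r_S-r_{S'}|<R$. It divides no numerator or denominator of a weight, since $P_S>N$. Thus exactly one term of (8) has $P_S$ in its reduced denominator, and $P_S$ remains in the denominator of the sum. The primes $P_S$ are distinct, which gives the stated number of bits. Finally, $q$ has $O(N^2\log^2N)$ bits. ∎

For the last result we use the exponential time hypothesis (ETH). By [18], it implies that there is an $\eta>0$ such that 3-SAT with $m$ clauses cannot be decided in time $O(2^{\eta m})$. The proof follows [3] in encoding a numerical problem in log-likelihoods, but spreads the problem over many classes to keep the probabilities short.

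**Theorem III.7.** *Under ETH there is an $\epsilon>0$ such that, for every sufficiently large fixed $k$, no deterministic algorithm computes $b$ bits of $\phi_N$ under all $k$-mixtures in time $O((L+b)^{\epsilon k})$, even for $F(X)=X_N$.*

*Proof.* Take a formula with $m$ clauses. Introduce one sensor per variable that occurs and two slack sensors per clause, so that $n\le5m$. A set $S$ assigns true to the variables it contains. The *residual* of a clause is its number of true literals, plus the number of its slack sensors in $S$, minus three. It lies in $\{-3,\ldots,2\}$. The formula is satisfiable exactly when some $S$ makes all residuals zero.

Divide the clauses into $k-2$ groups of size at most $s=\lceil m/(k-2)\rceil$. For group $c$, with residuals $e_0(S),e_1(S),\ldots$, put $h_c(S)=\sum_t4^te_t(S)$. This vanishes only if all those residuals vanish, because the first nonzero residual is not divisible by four. Also put

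$$h_{k-1}=-\sum_{c\le k-2}h_c,\qquad h_k=0.$$

Each function has the form $h_c(S)=h_{c0}+\sum_{\ell\in S}h_{c\ell}$, with integer coefficients of magnitude less than $H=k4^s$.

Take $b=\lceil\log_2(4kN2^N)\rceil$. Define a $k$-mixture by

$$\pi_c\propto2^{bh_{c0}},\qquad P(X_\ell=1\mid c)=2^{b(h_{c\ell}-H)}\quad(\ell\le n),$$

with $X_N=1$ exactly when $c=k$. In (8) we then have

$$v(S)=\Bigl(\sum_{c=1}^k2^{bh_c(S)}\Bigr)^{-1}.$$

If all residuals vanish, $v(S)=1/k$. Otherwise the integers $h_c(S)$ sum to zero and are not all zero. One of them is then positive, so $v(S)\le2^{-b}$.

Every weight is at least $1/(N2^N)$. Hence $1-\phi_N\ge4\cdot2^{-b}$ for a satisfiable formula, while $1-\phi_N\le2^{-b}$ for an unsatisfiable one. Computing $b$ bits distinguishes the two cases.

For fixed $k$ we have $L+b=O(m^24^{m/(k-2)})$, and the instance is built in time polynomial in this bound, with exponent independent of $k$. For large $k$, the supposed algorithm would decide the formula in time $\mathrm{poly}(m)\,2^{4\epsilon m}$. This contradicts ETH when $\epsilon<\eta/4$. ∎

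A $k$-mixture satisfies assumption 3. So, under ETH, the exponents in Theorems III.2 and III.4 are optimal up to a constant factor.

## IV. Numerical Results

We illustrate Lemma III.1 on an example that can be checked by hand. Let $X_3$ be a uniform binary class, and let $X_1,X_2$ be independent given $X_3$. Their probabilities of equaling 1 are $3/4$ and $1/2$ when $X_3=1$, and $1/2$ and $1/4$ when $X_3=0$. Take $F(X)=X_3$ and $x=(1,1,1)$.

On $\emptyset,\{1\},\{2\},\{1,2\}$, the values of $v$ are $1/2,\,3/5,\,2/3,\,3/4$. Hence $\phi_3=67/180$. Let $\tilde D(S)$ be $f_S(x_S)$ rounded up to a power of two. The proof of Lemma III.1 gives

$$\phi_3-\hat\phi_3=\frac7{18}\Bigl(\frac14\Bigr)^J-\frac1{10}\Bigl(\frac38\Bigr)^J.$$

Table I evaluates this formula. The same rounded denominators serve in every row, and only the number of correction terms changes.

**Table I.** Error of (2) with denominators rounded up to powers of two.

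| Terms $J$ | Absolute error | Bound $2^{1-J}$ |
|---|---|---|
| 2 | $1.02\times10^{-2}$ | $5.00\times10^{-1}$ |
| 4 | $4.58\times10^{-4}$ | $1.25\times10^{-1}$ |
| 8 | $3.32\times10^{-5}$ | $7.81\times10^{-3}$ |
| 16 | $1.52\times10^{-8}$ | $3.05\times10^{-5}$ |
| 32 | $2.34\times10^{-15}$ | $4.66\times10^{-10}$ |

## V. Conclusion

With probabilities written as fractions, conditional Shapley values can be computed to any precision in polynomial time under naive Bayes models, for every predictor that is tractable under independence. For linear models and additive tree ensembles, the same holds under hidden Markov models with a fixed number of states and under networks of bounded treewidth and alphabet size. The exact fraction cannot in general be written in polynomial time, and under ETH the exponent must be linear in the number of states.

We have not settled exact comparison with a threshold when no gap is promised. The polynomials in our bounds are large, and we have not tried to make the algorithms practical. Continuous observations, including the correlated Gaussian sensors of [1], are a natural next case.
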